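\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the uniform-over-dimension convergence theorems with application to location tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An approximation to the law of a test statistic can be used without regard to the dimension of the data if its error tends to zero uniformly over the dimension. Chowdhury, Dutta and Genton based a theory of such approximations on a uniform Portmanteau theorem and a uniform L\'evy continuity theorem. In this work, both theorems are proved at full strength by a single two-step argument, which uses no result from the theory of weak convergence. The argument gives the continuity theorem under tightness alone, and tightness is shown to be necessary. It also leads to a short derivation of the limit law of their multi-sample location statistic. That limit theorem is false without a uniform moment assumption. Under a second moment bound, it is shown to hold exactly when a uniform integrability condition does, whether or not the eigenvalues converge.
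\end{abstract}

\section{Introduction}

A data set has one sample size $n$ and one dimension $p$, and these two numbers do not reveal which asymptotic regime applies. Chowdhury, Dutta and Genton \cite{cdg} therefore studied convergence in distribution as $n\to\infty$ that is uniform over $p$. Their main theoretical result characterizes this convergence. It consists of a Portmanteau theorem and a L\'evy continuity theorem (Theorems 3 and 4 in \cite{cdg}), and it is applied to a kernel-based test of equality of locations (Theorem 10 in \cite{cdg}).

Weak convergence that is uniform in a parameter has a long history (see, e.g., \cite{parzen,kasy}). Uniform Portmanteau and continuity theorems were obtained under uniform absolute continuity in \cite{bh}, and under tightness and equicontinuity in \cite{kcdg}. The proofs in \cite{bh,cdg} follow the classical development: they go around a cycle of implications, treat distribution functions through rectangles, and give a separate smoothing argument for characteristic functions. One can instead pass to subsequences and quote the classical theorems, but that work is then done inside the theorems quoted.

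In this work, two steps replace the whole development. First, a smooth compactly supported function is an integral of orthant indicators, and also an integral of complex exponentials. One use of dominated convergence thus handles both distribution functions and characteristic functions. Second, an almost everywhere continuous $f$ with $0\le f\le1$ is approximated from below by continuous compactly supported functions. Doing this for $f$ and for $1-f$ gives all the remaining implications together.

The reduction to smooth compactly supported functions also suits the application. For such a function $f$, the derivatives of $x\mapsto f(\|x\|^2)$ have bounds that do not depend on the dimension, so Lindeberg's replacement method applies without any spectral expansion. Theorem 10 in \cite{cdg} cannot be proved as printed, and we give counterexamples to it. The version proved here covers every case in which the moment bounds used in its original proof hold.

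Section \ref{sec:theory} states the convergence theorems, and Section \ref{sec:tests} treats the location statistic. Section \ref{sec:comparison} compares the proofs with earlier ones and credits their ingredients. Section \ref{sec:conclusion} describes what is not covered. All proofs are in the Appendix.

\section{Main theoretical results}\label{sec:theory}

The first subsection contains the main theorem and shows that its tightness assumption is needed. The second derives Slutsky's theorem from it.

\subsection{Definitions and Theorems}

For positive integers $n$ and $p$, let $X_{n,p}$ and $X_p$ be random vectors in $\R^d$, with $d$ fixed. Denote their laws by $\mu_{n,p}$ and $\mu_p$, and the distribution function of $X_p$ by $F_p$. Inequalities between vectors are read coordinatewise, and $\mu f$ stands for $\int f\,\mathrm d\mu$. For a bounded Borel function $f:\R^d\to\mathbb C$, put
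\[
\Delta_n(f)=\sup_p|\mu_{n,p}f-\mu_pf|,
\qquad\text{and let}\qquad
\V=\{f:\Delta_n(f)\to0\text{ as }n\to\infty\}.
\]
Each $\Delta_n$ is a seminorm with $\Delta_n(1)=0$ and $\Delta_n(f)\le2\sup|f|$. Hence $\V$ is a linear space that contains the constants and is closed under uniform limits. A function lies in $\V$ exactly when its real and imaginary parts do.

\begin{definition}[\cite{cdg}]
We write $X_{n,p}\Longrightarrow X_p$ uniformly-over-$p$ if $\V$ contains all bounded continuous functions.
\end{definition}

The standing assumption of \cite{cdg} is the following.
\begin{itemize}
\item[(A1)] The family $\{\mu_p\}$ is relatively compact for the total variation distance $\sup_A|\mu(A)-\nu(A)|$.
\end{itemize}

\begin{theorem}[Uniform-over-$p$ Portmanteau and continuity theorem]\label{thm:main}
Under {\rm(A1)}, if $\V$ contains one of the following classes, then it contains all of them:
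\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item the bounded continuous functions;
\item the bounded uniformly continuous functions;
\item the continuous functions with compact support;
\item the bounded Lipschitz functions;
\item the indicators of Borel sets $A$ with $\mu_p(\partial A)=0$ for every $p$;
\item the functions $x\mapsto I(x\le t)$, where $t$ is a continuity point of every $F_p$;
\item the functions $x\mapsto e^{\ii t^\top x}$, where $t\in\R^d$;
\item the class $C_c^\infty$ of smooth functions with compact support;
\item the bounded Borel functions that are continuous $\mu_p$-almost everywhere for every $p$.
\end{enumerate}
If $\{\mu_p\}$ is only assumed to be tight, the same holds for the classes {\rm(i)--(iv)}, {\rm(vii)} and {\rm(viii)}.
\end{theorem}

The equivalence of (i)--(vi) is Theorem 3 in \cite{cdg}, with the same numbering. The equivalence of (i) and (vii) is Theorem 4 there. The last sentence of Theorem \ref{thm:main} also gives Theorem 3 in \cite{kcdg} without its equicontinuity assumption.

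The statement of Theorem 4 in \cite{cdg} does not repeat (A1), but its proof relies on it. The next result shows that tightness is exactly what that theorem requires of the limit laws.

\begin{proposition}\label{prop:tight}
If $\{\mu_p\}$ is not tight, there are laws $\mu_{n,p}$ for which $\V$ contains class {\rm(vii)} but not class {\rm(i)}.
\end{proposition}

Tightness does not suffice for (v) and (vi). For the point masses $\mu_p=\delta_{1/p}$ and $\mu_{n,p}=\delta_{1/p-1/n}$ on $\R$, class (i) lies in $\V$, while the member $I(x\le0)$ of class (vi) does not.

\subsection{Uniform-over-$p$ Convergence in Probability}

Following \cite{cdg}, we say that $Y_{n,p}\to c_p$ in probability uniformly-over-$p$ if $\sup_p\P[|Y_{n,p}-c_p|>\epsilon]\to0$ for each $\epsilon>0$. The next statement contains Lemma 7 and Theorem 8 of \cite{cdg}, since (A1) implies tightness.

\begin{corollary}[Uniform-over-$p$ Slutsky's theorem]\label{cor:slutsky}
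Let $d=1$, let $\{\mu_p\}$ be tight, and let $\{c_p\}$ be a bounded real sequence. Suppose that $X_{n,p}\Longrightarrow X_p$, and $Y_{n,p}\to c_p$ in probability, both uniformly-over-$p$. Then $(X_{n,p},Y_{n,p})\Longrightarrow(X_p,c_p)$ uniformly-over-$p$. The sum and the product of the two coordinates converge in the same sense, and so does $X_{n,p}/Y_{n,p}$ if $\inf_p|c_p|>0$.
\end{corollary}

\section{Multi-sample location tests}\label{sec:tests}

Fix $K\ge2$. Let $Y_{p,k,i}$, for $k\le K$ and $i\le n_k$, be independent random vectors in $\R^p$ with laws $\nu_{p,k}$, where $n=\sum_kn_k$ and $n_k/n\to\lambda_k\in(0,1)$. In \cite{cdg} these laws are shifts of one law, and the null hypothesis $\mathrm H_0$ says that they coincide. The shift structure is not needed for our theorem.

Let $Y_{p,k}$ and $Y'_{p,l}$ denote independent vectors with laws $\nu_{p,k}$ and $\nu_{p,l}$. Let $h_p:\R^p\times\R^p\to\R^p$ be a Borel kernel with $h_p(x,y)=-h_p(y,x)$ and $\E\|h_p(Y_{p,k},Y'_{p,l})\|^2<\infty$. Define
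\begin{align*}
\bar R_{p,k}&=\frac1{nn_k}\sum_{l=1}^K\sum_{i=1}^{n_k}\sum_{j=1}^{n_l}h_p(Y_{p,k,i},Y_{p,l,j}),\\
\tilde h_{p,kl}(x,y)&=h_p(x,y)-\E h_p(Y_{p,k},Y'_{p,l}),
\qquad b_{p,kl}(x)=\E\tilde h_{p,kl}(x,Y'_{p,l}),
\end{align*}
and $C_p(i,j,k)=\E[b_{p,ki}(Y_{p,k})\,b_{p,kj}(Y_{p,k})^\top]$. Let $\Sigma_p$ be the $pK\times pK$ matrix whose $(i,j)$ block is
\begin{equation}\label{eq:sigma}
\sqrt{\lambda_i\lambda_j}\sum_l\lambda_l\big[C_p(i,j,l)-C_p(l,j,i)-C_p(i,l,j)\big]
+I(i=j)\sum_{l,m}\lambda_l\lambda_mC_p(l,m,i).
\end{equation}
Write $\gamma_{p,1}\ge\dots\ge\gamma_{p,pK}$ for its eigenvalues, and suppose that $s_p=(2\sum_i\gamma_{p,i}^2)^{1/2}$ is positive. With independent $\chi^2_1$ variables $U_i$, Theorem 10 in \cite{cdg} asserts that
\begin{equation}\label{eq:limit}
\frac1{s_p}\sum_{k=1}^Kn_k\|\bar R_{p,k}-\E\bar R_{p,k}\|^2
\Longrightarrow\frac1{s_p}\sum_{i=1}^{pK}\gamma_{p,i}U_i
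\quad\text{uniformly-over-}p.
\end{equation}
Its only further hypothesis is a condition on the eigenvalues.
\begin{itemize}
\item[(E)] As $p\to\infty$, $\sqrt2\,\gamma_{p,i}/s_p\to\rho_i$ uniformly in $i$, where $\sum_i\rho_i<\infty$.
\end{itemize}
This hypothesis is not sufficient, even for Gaussian data.

\begin{proposition}\label{prop:false}
Let $K=2$ and let $\mathrm H_0$ hold. In each of the following cases, {\rm(E)} holds and \eqref{eq:limit} fails.
\begin{enumerate}[label={\rm(\alph*)}]
\item $h_p(x,y)=x-y$, and the observations are distributed as $(\xi_p,0,\dots,0)$, where $\xi_p$ equals $\pm\sqrt p$ with probability $1/(2p)$ each and is $0$ otherwise.
\item $h_p(x,y)=(\sign(x_r-y_r))_{r\le p}$, and the observations are standard Gaussian.
\end{enumerate}
\end{proposition}

We replace (E) by two moment conditions, each required for all $k\ne l$.
\begin{itemize}
\item[(A2)] $\sup_p s_p^{-1}\E\|\tilde h_{p,kl}(Y_{p,k},Y'_{p,l})\|^2<\infty$.
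\item[(A3)] The variables $s_p^{-1}\|b_{p,kl}(Y_{p,k})\|^2$, $p\ge1$, are uniformly integrable.
\end{itemize}

\begin{theorem}\label{thm:test}
Under {\rm(A2)}, the convergence \eqref{eq:limit} holds if and only if {\rm(A3)} holds.
\end{theorem}

The proof in \cite{cdg} uses three uniform bounds that do not follow from its hypotheses. They concern $\tr\Sigma_p/s_p$, the fourth moments of standardized principal components, and the second moment of the degenerate part of the kernel. Together they imply (A2) and (A3); see Remark \ref{rem:tacit}.

For the spatial sign kernel $(x-y)/\|x-y\|$, both conditions hold whenever $\inf_ps_p>0$. For the kernel $x-y$, they reduce to uniform integrability of $\|Y_{p,k}-\E Y_{p,k}\|^2/s_p$. This holds in the equicorrelated Gaussian and $t_4$ models simulated in \cite{cdg}, where $s_p$ is of order $p$ and $\E\|Y_{p,k}-\E Y_{p,k}\|^3=O(p^{3/2})$. The $t_4$ model has no fourth moments.

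\section{Comparison of proofs}\label{sec:comparison}

\subsection{Comparison with proofs of the convergence theorems}

The proof in \cite{cdg} consists of a two-sided approximation lemma, seven implications and a Gaussian smoothing argument. The implications involve a truncation, an integration over level sets and a partition into rectangles. The shorter treatment in \cite{bh}, whose assumption excludes limit laws with atoms, passes through closed sets, semicontinuous functions, a lemma on generating classes and a smoothing lemma. Here all of this is replaced by the two inequalities \eqref{eq:average} and \eqref{eq:onesided}. Our comparison with \cite{kcdg} concerns statements only, as we have not examined the supplement that contains its proofs of these theorems.

The other standard route is to test uniformity along sequences $p_n$ (see, e.g., \cite{kasy}). One extracts a convergent subsequence of $\mu_{p_n}$ and applies the classical Portmanteau and continuity theorems. With Prokhorov's theorem, this also gives the continuity theorem for tight families, so we claim no novelty for that statement. But the classical theorems are the case in which nothing depends on $p$, and they carry the analytic content. Even the short proof of the classical continuity theorem in \cite{dobler} starts from a consequence of the Portmanteau theorem. Our proof establishes that case along with the rest, and uniformity enters only through a finite net.

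Apart from Fubini's theorem, dominated convergence and mollification, the proof uses one analytic fact. If $f\in C_c^\infty$, then $\hat f(t)=\int f(x)e^{-\ii t^\top x}\,\mathrm dx$ is integrable and
\begin{equation}\label{eq:fourier}
f(x)=(2\pi)^{-d}\int\hat f(t)e^{\ii t^\top x}\,\mathrm dt.
\end{equation}

The individual devices are classical, and the simplification lies in their arrangement. Fourier inversion of test functions is a textbook route to L\'evy's theorem (see, e.g., \cite[Section 2.2]{tao}), and integration by parts against a distribution function is equally standard. Approximation from below by Lipschitz functions is used in \cite[Chapter 7]{pollard}. The infimum defining our minorants, without the cutoff, is applied to indicators in \cite{cdg}. It is known that different classes of test functions give different notions of closeness in the absence of tightness \cite{ddf,dr}, and Proposition \ref{prop:tight} is an instance of this.

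\subsection{Comparison with proofs for the test statistic}

Like \cite{cdg}, we start from Hoeffding's decomposition \cite{hoeffding}. The argument in \cite{cdg}, which draws on \cite{zhang}, then expands in eigenvectors, truncates the expansion, and treats small and large $p$ separately. Conditions on the limiting spectrum also appear in \cite{kcdg}, while \cite{ferger} treats the sample mean by embedding all dimensions in one Hilbert space. We use Lindeberg's method \cite{lindeberg}, which gives one estimate for every $p$. Gaussian comparison of norms with dimension-free constants is well established (see, e.g., \cite{kk,xzw}). Theorem \ref{thm:main} lets us use it in its most elementary form, for one fixed smooth function.

\section{Concluding remarks}\label{sec:conclusion}

The Portmanteau and continuity theorems of \cite{cdg} follow from one integral representation and one approximation from below. For the location statistic, Theorem \ref{thm:test} determines exactly when \eqref{eq:limit} holds under (A2). We do not characterize \eqref{eq:limit} outside (A2), which forces $\tr\Sigma_p/s_p$ to be bounded. Proposition \ref{prop:false}(b) shows what can go wrong when this ratio is unbounded: a bias of order $1/n$ accumulates over the coordinates. A statistic with the diagonal terms removed is studied in that regime in \cite{kcdg}. Estimated critical values and power are not considered here.

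\appendix
\section*{Appendix: Proofs of mathematical results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Class (vi) is contained in (v), because the boundary of $\{x\le t\}$ has $\mu_p$-measure at most $F_p(t)-F_p(t-(\delta,\dots,\delta))$ for every $\delta>0$. Class (viii) is contained in each of (i)--(iv), and every class is contained in (ix). So it suffices to pass from (vi) or (vii) to (viii), and from (viii) to (ix). Under tightness alone, the second passage is needed only from (viii) to (i).

\medskip\noindent
\emph{Step 1: from {\rm(vi)} or {\rm(vii)} to {\rm(viii)}.}
Let $k_t(x)$ be $I(x\le t)$ in the first case and $e^{\ii t^\top x}$ in the second. Then $k_t\in\V$ for Lebesgue-almost every $t$. Indeed, in the first case, only countably many hyperplanes $\{x_j=a\}$ have positive mass under some $\mu_p$, and every $F_p$ is continuous off their union.

Any $f\in C_c^\infty$ can be written as $f(x)=\int w(t)k_t(x)\,\mathrm dt$ with $w$ integrable. In the first case take $w=(-1)^d\partial_1\cdots\partial_df$, by the fundamental theorem of calculus. In the second case use \eqref{eq:fourier}. The function $t\mapsto\Delta_n(k_t)$ is bounded by $2$, and is measurable as a countable supremum. By Fubini's theorem and dominated convergence,
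\begin{equation}\label{eq:average}
\Delta_n(f)\le\int|w(t)|\,\Delta_n(k_t)\,\mathrm dt\longrightarrow0 .
\end{equation}

\medskip\noindent
\emph{Step 2: from {\rm(viii)} to {\rm(ix)}, or to {\rm(i)} under tightness.}
Let $f$ belong to the target class. By linearity we may assume that $0\le f\le1$. For $m\ge1$, put
\[
g_m(x)=\inf_y\big\{f(y)I(\|y\|<m)+m\|x-y\|\big\}.
\]
This function is Lipschitz, and $0\le g_m(x)\le f(x)I(\|x\|<m)$. It is therefore a uniform limit of functions in $C_c^\infty$, so $g_m\in\V$. Points $y$ with $\|x-y\|\ge1/m$ give values at least $1$ in the infimum. Hence
\begin{equation}\label{eq:osc}
0\le f(x)-g_m(x)\le\sup_{\|y-x\|<1/m}|f(x)-f(y)|\qquad\text{for }\|x\|\le m-1 .
\end{equation}

We claim that $\epsilon_m=\sup_p\mu_p(f-g_m)\to0$. By \eqref{eq:osc} and dominated convergence, $\mu_p(f-g_m)\to0$ for each $p$. Under (A1), for any $\epsilon>0$, finitely many of the $\mu_p$ form an $\epsilon$-net of the family in total variation. Since $0\le f-g_m\le1$, this gives $\limsup_m\epsilon_m\le\epsilon$. If instead $\{\mu_p\}$ is tight and $f$ is continuous, the claim holds because \eqref{eq:osc} gives $g_m\to f$ uniformly on compact sets.

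Since $g_m\le f$, we have for every $p$
\begin{equation}\label{eq:onesided}
\mu_pf-\mu_{n,p}f\le\mu_pf-\mu_{n,p}g_m\le\epsilon_m+\Delta_n(g_m).
\end{equation}
Letting $n\to\infty$ and then $m\to\infty$ gives $\limsup_n\sup_p(\mu_pf-\mu_{n,p}f)\le0$. The same conclusion for $1-f$ bounds the opposite difference. Thus $f\in\V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tight}]
By assumption, $\inf_n\sup_p\mu_p\{\|x\|>n\}>0$. For $j=0,1$, let $\mu^{(j)}_{n,p}$ be the image of $\mu_p$ under the following map. Points with $\|x\|\le n$ stay fixed. Every other point moves radially outward until its squared norm is first an integer congruent to $j$ modulo $2$.

The squared norm grows by less than $2$, so no point moves by more than $1/n$. For both arrays, therefore, $\Delta_n(e^{\ii t^\top x})\le\|t\|/n$. But the integrals of $\cos(\pi\|x\|^2)$ under $\mu^{(0)}_{n,p}$ and $\mu^{(1)}_{n,p}$ differ by $2\mu_p\{\|x\|>n\}$. So this bounded continuous function lies outside $\V$ for at least one of the two arrays.
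\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:slutsky}]
The laws of $(X_p,c_p)$ are tight. For real $s$ and $t$,
\[
\big|\E e^{\ii(sX_{n,p}+tY_{n,p})}-\E e^{\ii(sX_p+tc_p)}\big|
\le\E\min\{2,|t|\,|Y_{n,p}-c_p|\}+\big|\E e^{\ii sX_{n,p}}-\E e^{\ii sX_p}\big|,
\]
which tends to $0$ uniformly in $p$. Theorem \ref{thm:main} gives the joint convergence. By its definition, the convergence is preserved by continuous maps, which covers sums and products. For the quotient, put $c=\inf_p|c_p|$ and use the continuous map $xy/\max\{y^2,c^2/4\}$. It equals $x/y$ when $|y|\ge c/2$, and $\sup_p\P[|Y_{n,p}|<c/2]\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Under $\mathrm H_0$, all the $C_p(i,j,k)$ equal one matrix $C_p$. Then $\Sigma_p=(I_2-vv^\top)\otimes C_p$ with the unit vector $v=(\sqrt{\lambda_1},\sqrt{\lambda_2})^\top$. So $\Sigma_p$ and $C_p$ have the same nonzero eigenvalues.

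(a) Here $C_p=\mathrm{diag}(1,0,\dots,0)$, so (E) holds and the right side of \eqref{eq:limit} is $U_1/\sqrt2$. The left side is $0$ with probability at least $1-n/p$. Letting $p\to\infty$ gives $\Delta_n(e^{-|x|})\ge1-\E e^{-U_1/\sqrt2}>0$ for every $n$.

(b) Here $C_p=I_p/3$, so (E) holds with all $\rho_i=0$. The left and right sides of \eqref{eq:limit} are $(2p)^{-1/2}\sum_{r\le p}V_r$ and $(2p)^{-1/2}\sum_{r\le p}U_r$. Here $V_r=3D_r^2/(nn_1n_2)$, and $D_r$ is the $r$th coordinate of $\sum_{i,j}h_p(Y_{p,1,i},Y_{p,2,j})$. Two signs in $D_r$ that share exactly one observation have covariance $1/3$, so $\E D_r^2=n_1n_2(n+1)/3$. Thus the $V_r$ are bounded, independent and identically distributed, with mean $1+1/n$.

Fix $n$ and let $p\to\infty$. By the central limit theorem, the characteristic functions of the two sides at $1$ are
\[
e^{\ii(1+1/n)\sqrt{p/2}}\big(e^{-\Var(V_1)/4}+o(1)\big)
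\quad\text{and}\quad
e^{\ii\sqrt{p/2}}\big(e^{-1/2}+o(1)\big).
\]
The phase difference $n^{-1}\sqrt{p/2}$ tends to infinity with increments tending to $0$, so it has $\pi$ as a limit point modulo $2\pi$. Hence $\Delta_n(e^{\ii x})\ge e^{-1/2}$ for every $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Dividing $h_p$ by $\sqrt{s_p}$, we may assume that $s_p=1$. We drop the index $p$, and let $B$ bound the expectations in (A2) for all $p$. The left side of \eqref{eq:limit} is $\|T\|^2$, where $T\in\R^{pK}$ has blocks $T_k=\sqrt{n_k}(\bar R_k-\E\bar R_k)$.

\medskip\noindent
\emph{Linearization.}
The terms with $l=k$ in $\bar R_k$ cancel by antisymmetry. For $k\ne l$, define $r_{kl}$ by
\[
\tilde h_{kl}(x,y)=b_{kl}(x)-b_{lk}(y)+r_{kl}(x,y).
\]
Then $r_{kl}(Y_k,Y'_l)$ has conditional mean zero given either argument. So the three terms are orthogonal in $L^2$, and each has second moment at most $B$. For the same reason, the vectors $r_{kl}(Y_{k,i},Y_{l,j})$ are orthogonal for distinct pairs $(i,j)$. With $A_{kl}=n_k^{-1/2}\sum_ib_{kl}(Y_{k,i})$, we have $\E\|A_{kl}\|^2\le B$ and
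\[
T_k=\sum_{l\ne k}\Big\{\frac{n_l}nA_{kl}-\frac{\sqrt{n_kn_l}}nA_{lk}
+\frac1{n\sqrt{n_k}}\sum_{i,j}r_{kl}(Y_{k,i},Y_{l,j})\Big\}.
\]
The last term in braces has second moment at most $B/n$. Therefore the vector $W$ with blocks $W_k=\sum_{l\ne k}(\lambda_lA_{kl}-\sqrt{\lambda_k\lambda_l}A_{lk})$ satisfies
\begin{equation}\label{eq:linear}
\sup_p\E\|T-W\|^2\to0 .
\end{equation}

Collecting terms by observation gives $W=\sum_k\sum_in_k^{-1/2}\psi_k(Y_{k,i})$, where the $j$th block of $\psi_k$ is
\[
I(j=k)\sum_{l=1}^K\lambda_lb_{kl}-\sqrt{\lambda_j\lambda_k}\,b_{kj}.
\]
Note that $b_{kk}$ cancels in this expression. Put $Z_k=\psi_k(Y_k)$, which has mean zero. Multiplying out the blocks and comparing with \eqref{eq:sigma} gives $\sum_k\Var(Z_k)=\Sigma$. Also, for $l\ne k$,
\begin{equation}\label{eq:compare}
\sqrt{\lambda_k\lambda_l}\,\|b_{kl}(Y_k)\|\le\|Z_k\|\le2\sum_{j\ne k}\|b_{kj}(Y_k)\|.
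\end{equation}
Thus $\tau=\tr\Sigma=\sum_k\E\|Z_k\|^2$ is bounded in $p$, and (A3) is equivalent to
\begin{equation}\label{eq:ui}
\sup_p\eta(L)\to0\ \text{ as }L\to\infty,
\qquad\text{where }\eta(L)=\sum_k\E\big[\|Z_k\|^2I(\|Z_k\|>L)\big].
\end{equation}
The right side of \eqref{eq:limit} has the law of $\|G\|^2$, where $G\sim N(0,\Sigma)$. These laws are tight, since $\E\|G\|^2=\tau$. We shall use that every centered Gaussian vector $\zeta$ satisfies $\E\|\zeta\|^4\le3(\E\|\zeta\|^2)^2$.

\medskip\noindent
\emph{Sufficiency.}
Let $f\in C_c^\infty(\R)$ and $\phi(x)=f(\|x\|^2)$. Every line in $\R^{pK}$ lies in a two-dimensional subspace. In orthonormal coordinates on any such subspace, $\phi$ is one and the same member of $C_c^\infty(\R^2)$. Hence the first three derivatives of $\phi$ along unit-speed lines are bounded by a constant $c$ that depends only on $f$. In particular, $\phi$ is $c$-Lipschitz, and the second-order Taylor expansion of $\phi(x+u)$ about $x$ has remainder at most $c\min\{\|u\|^2,\|u\|^3\}$.

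Let $\zeta_k\sim N(0,\Var(Z_k))$. Replace the vectors $\psi_k(Y_{k,i})$ in $W$, one at a time, by independent copies of $\zeta_k$. The final sum has the law of $G$. At each replacement, expand $\phi$ about the sum of the other terms. That sum is independent of the old and the new summand, which have the same mean and covariance. So the Taylor polynomials have equal expectations, and adding the remainders gives, for every $L>0$,
\begin{align*}
|\E\phi(W)-\E\phi(G)|
&\le c\sum_k\Big(\E\min\big\{\|Z_k\|^2,n_k^{-1/2}\|Z_k\|^3\big\}+n_k^{-1/2}\E\|\zeta_k\|^3\Big)\\
&\le c\,\eta(L)+c\,(L\tau+3\tau^{3/2})\sum_kn_k^{-1/2}.
\end{align*}
Take the supremum over $p$, and let $n\to\infty$ and then $L\to\infty$. By \eqref{eq:ui} and \eqref{eq:linear}, $\sup_p|\E\phi(T)-\E\phi(G)|\to0$. Theorem \ref{thm:main}, from class (viii) to class (i), now gives \eqref{eq:limit}.

\medskip\noindent
\emph{Necessity.}
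Assume \eqref{eq:limit} and let $\epsilon>0$. The function $\phi_M(x)=\min\{\|x\|^2,M\}$ is $2\sqrt M$-Lipschitz, and $\E\phi_M(G)\ge\tau-\E\|G\|^4/M\ge\tau-3\tau^2/M$. By \eqref{eq:limit} and \eqref{eq:linear}, we can fix $M$ and then $n$ so that $\E\phi_M(W)\ge\tau-\epsilon$ for every $p$.

Form $W^L$ from $W$ by replacing each $\psi_k$ with $\psi_kI(\|\psi_k\|\le L)$. Then $\P[W^L\ne W]\le n\tau/L^2$. Since $\E Z_k=0$, also $\|\E W^L\|\le\sqrt n\,\tau/L$. By independence, $\E\|W^L-\E W^L\|^2\le\tau-\eta(L)$. Hence
\[
\tau-\epsilon\le\E\|W^L\|^2+M\,\P[W^L\ne W]\le\tau-\eta(L)+\frac{n\tau(\tau+M)}{L^2}.
\]
So $\limsup_{L\to\infty}\sup_p\eta(L)\le\epsilon$, which proves \eqref{eq:ui}.
\end{proof}

\begin{remark}\label{rem:tacit}
In the notation of this proof, with $s_p=1$, the three bounds used in \cite{cdg} are uniform bounds on $\tau$, on the fourth moments of the standardized principal components of the $Z_k$, and on $\E\|r_{kl}(Y_k,Y'_l)\|^2$. The first and third give (A2), by \eqref{eq:compare}. If $\kappa$ bounds the fourth moments, then Minkowski's inequality gives $\E\|Z_k\|^4\le\kappa\tau^2$, and (A3) follows.
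\end{remark}

\end{document}
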